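# The Regret of Certified Promotion: Record and Tenure Tests in Online Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Random Forest of Amoukou, Mishra and Veloso has low-regret weights and statistically certified promotions. We ask whether one mechanism can give both guarantees, so that the deployed tree changes only when a challenger is shown to have been better on average. We consider a fixed pool of $N$ trees, losses in $[0,1]$, a stream independent of the rule's random choices, and a false-promotion probability between $1/T$ and $0.05$. Regret is measured by its expected positive part.

If the average runs over the incumbent's *tenure*, the minimax regret is $\Theta((T^2\log N\log T)^{1/3})$ for $N\le T$. If it runs over the whole *record*, the minimax regret is $\Theta(T/\log T)$ already for two trees. For $\log N\le\sqrt T$, it lies between constant multiples of $KT/\log T$ and $K^2T/\log T$, where $K=\lceil\log_2\log_2(2N)\rceil$. The record lower bounds use noiseless streams, so no better test can remove them. They also apply to the linearized regret of any forest that moves weight only toward trees with a certified better record.

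## 1 Introduction

A system that learns from a drifting stream must occasionally replace its model. A common safeguard is to run challengers beside the incumbent and promote one only after a statistical test finds it better.

Amoukou et al. [2026a] bring this safeguard to tree ensembles. Their Online Random Forest (ORF) bounds the probability of any false promotion (their Theorem 5.1). Its weights have regret $\widetilde O(\sqrt{NT})$ against the best fixed slot (their Theorem 4.1). These guarantees belong to different components, since the weights move without any test. The ablations attribute most of the gain to the weights and less than 1% to certified promotion. A natural strengthening would certify every change and keep the same regret.

We show that this is impossible for two natural comparison windows: the rounds since the incumbent was promoted, and the rounds since the stream began. For each window we also give a rule that matches the lower bound, up to a constant for the first and a factor $O(\log\log N)$ for the second.

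## 2 Related works and contributions

**Certified replacement.** Choe and Ramdas [2024] distinguish the strong null, under which a challenger is never better, from the weak null, under which it is no better on average. Amoukou et al. [2026b] use both for tree splits. They note that rejecting the strong null only establishes an advantage at some time, and they observe that weak-null tests adapt more slowly. Incumbent–challenger rules also appear in online AutoML [Wu et al., 2021], in the timing of a single model switch [Digalakis et al., 2025], and in deployment studies [Dutta, 2026]. We know of no earlier minimax rates for repeated promotions under weak-null error control.

**Restricted switching.** With full feedback, the usual restrictions preserve regret $O(\sqrt{T\log N})$. This holds for unit switching costs [Kalai and Vempala, 2005, Geulen et al., 2010, Altschuler and Talwar, 2018] and for fixed dwell times [Nakamura et al., 2026]. Switching costs give a $T^{2/3}$ rate under bandit feedback [Dekel et al., 2014], whereas our rules see every loss.

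Follow-the-leader moves only to experts with a better observed record, but can have linear regret [de Rooij et al., 2014]. Regret matching [Hart and Mas-Colell, 2000] compares over all rounds on which the incumbent was played, which is a different window from ours. Our record bounds resemble those for swap regret [Dagan et al., 2024, Peng and Rubinstein, 2024], though we know of no reduction between the problems.

**Borrowed tools.** Both algorithms follow a perturbed leader [Kalai and Vempala, 2005]. Log-uniform thresholds and the harmonic-sum argument for two trees are familiar from one-way trading [El-Yaniv et al., 2001]. The tenure lower bound uses a sparse-mixture argument in the style of Ingster [1997].

**Our contribution.** Under the assumptions of Section 3, we prove two sets of bounds.

1. **Record.** The minimax regret is of order $T/\log T$ for two trees. For $\log N\le\sqrt T$, its dependence on the pool size lies between $\log\log N$ and $(\log\log N)^2$. The lower bound drives the losses by percolation on a binary tree. The upper bound gives each binary digit of the perturbation its own random scale.
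2. **Tenure.** For $N\le T$, the minimax regret is of order $(T^2\log N\log T)^{1/3}$, with both logarithms matched.

## 3 A framework for certified promotion

We treat trees as black-box experts, as in Theorem 4.1 of Amoukou et al. [2026a]. All $N\ge2$ trees keep training and stay available, including demoted ones. The horizon $T$ is known. Round $t$ has two steps:

1. **Selection.** The rule chooses an incumbent $I_t\in[N]$, using past losses and private randomness.
2. **Loss feedback.** It observes $l_t\in[0,1]^N$ and incurs $l_{t,I_t}$.

A *stream* is any loss process independent of the rule's private randomness. Let $\mathcal F_{t^-}$ be the stream's pre-outcome information, and write

$$\mu_{t,i}=\mathbb E[l_{t,i}\mid\mathcal F_{t^-}],\qquad L_t(i)=\sum_{s\le t}l_{s,i},\qquad D_{s,t}(i,j)=\sum_{u=s}^t(\mu_{u,i}-\mu_{u,j}).$$

On a deterministic stream, $\mu_t=l_t$.

**True promotions.** A *promotion* after round $t$ is a change from $i=I_t$ to $j=I_{t+1}\ne i$. Let $\sigma$ be the first round of $i$'s current uninterrupted tenure. The promotion is

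- *record-true* if $D_{1,t}(i,j)>0$;
- *tenure-true* if $D_{\sigma,t}(i,j)>0$.

A rule is *record-certified* at level $\alpha$ if, on every stream, all its promotions are record-true with probability at least $1-\alpha$. *Tenure-certified* rules are defined in the same way.

ORF's betting test supplies both certificates. Opening the comparisons at round 1 gives a record-certified rule, and reopening them at every promotion gives a tenure-certified rule (Appendix A). Throughout, $1/T\le\alpha\le1/20$. ORF uses $\alpha=1/20$.

**Regret.** Put $R_T=\sum_t l_{t,I_t}-\min_iL_T(i)$. Let $\mathcal R_{\rm rec}$ and $\mathcal R_{\rm ten}$ be

$$\inf_{\text{rule}}\ \sup_{\text{stream}}\ \mathbb E[R_T^+]$$

over the two classes of rules. The positive part prevents a rule from spending its error probability on negative regret.

**Why a fixed comparator?** Tracking is impossible for either class. Let tree 1 have loss 0 in the first half of the stream and loss 1 in the second, and let tree 2 do the opposite. Without a false promotion, a rule loses at least as much as its final incumbent, namely $T/2$. A comparator with one switch loses nothing.

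Below, $c$, $C$ and $T_0$ are positive universal constants, and $\log$ is the natural logarithm.

## 4 Promotion on the record

Summation by parts gives

$$R_T=\underbrace{\sum_{t<T}\big[L_t(I_t)-L_t(I_{t+1})\big]}_{\text{gaps at promotions}}+\underbrace{L_T(I_T)-\min_iL_T(i)}_{\text{final gap}}.\tag{1}$$

An unrestricted rule can offset positive gaps with negative ones. On a deterministic stream, a record-true promotion always has a positive gap, so nothing cancels.

### 4.1 Lower bounds

**Theorem 4.1 (Two trees).** *For every record-certified rule on two trees, there is a deterministic stream with losses in $\{0,1\}$ on which*

$$\Pr\Big(R_T>\frac{T}{17\log(eT)}\Big)\ge\frac15.$$

The stream lets one tree fall behind until the rule has paid enough for leaving it, then restores the tie. The rule must leave at some scale, and there are only $O(\log T)$ scales over which to spread this decision (proof in Appendix B).

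A larger pool lets the stream do this at several scales simultaneously. Put $K=\lceil\log_2\log_2(2N)\rceil$.

**Theorem 4.2 (Growth with the pool).** *Let $2\le N\le2^T$. For every record-certified rule, there is a deterministic stream on which*

$$\Pr\Big(R_T\ge\frac{cKT}{\log T}\Big)\ge\frac15.$$

The obstacle is that trees which have fallen behind must recover before they can be reused. If a recovering tree passes the incumbent, the rule can promote it at almost no cost and follow it back to the lead. Appendix C constructs a stream in which recoveries overlap in time but never provide this shortcut.

### 4.2 A nearly matching rule

Set

$$\Lambda=\log\frac{N^2T^2}{\alpha},\quad \rho=\sqrt{2\Lambda T},\quad \Gamma=\frac T\rho,\quad b=\Gamma^{1/(6K+6)},\quad h_*=\rho\,\Gamma^{1/3}.$$

Before round 1, draw the following independently:

1. **Digits.** For each tree, draw $Y_i\in\{0,\dots,2^K-1\}$ with $\Pr(Y_i\ge y)=2^{-y}$ on this range. Let $d_{1,i},\dots,d_{K,i}$ be its binary digits, least significant first. Draw $d_{0,i}$ uniformly from $[0,1]$.
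2. **Scales.** For $k=0,\dots,K$, draw $h_k$ with density $1/(h\log b)$ on $[h_*b^{2k},h_*b^{2k+1}]$.

Define the perturbations and the *guide* by

$$Z_i=\sum_{k=0}^Kh_kd_{k,i},\qquad G_t=\arg\min_i\,[L_t(i)-Z_i].$$

Start with $I_1=G_0$. After round $t$, promote $G_t$ if $L_t(I_t)-L_t(G_t)>\rho$. In the degenerate case $b<3$, never promote.

**Theorem 4.3 (Upper bound).** *Let $T\ge T_0$ and $\log N\le\sqrt T$. This rule is record-certified, and $\mathbb E[R_T^+]\le CK^2T/\log T$ on every stream. Consequently,*

$$\frac{cKT}{\log T}\le\mathcal R_{\rm rec}\le\frac{CK^2T}{\log T}.$$

**Interpretation.** With two trees and fixed $\alpha$, average regret $\varepsilon$ requires $\exp(\Theta(1/\varepsilon))$ rounds, compared with $\Theta(1/\varepsilon^2)$ without certification. A large pool adds little, because the perturbation has only $K$ binary digits. Each digit receives a $\Theta(1/K)$ share of the available scales and costs $O(K/\log T)$ per round (proof in Appendix D).

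## 5 Promotion on tenure

Reopening the comparisons at every promotion allows a move to a tree with a worse overall record, so gaps in (1) can cancel. The remaining cost is statistical: a long tenure can be ended only by an advantage that exceeds its noise.

Draw independent exponential perturbations $Z_i$ with rate $\eta=(\log^2(eN)/(\Lambda T^2))^{1/3}$. Write $\widetilde L_t(i)=L_t(i)-Z_i$ and $G_t=\arg\min_i\widetilde L_t(i)$. Start with $I_1=G_0$, and promote $G_t$ after round $t$ if

$$\widetilde L_t(I_t)-\widetilde L_t(G_t)>\sqrt{2\Lambda(t-\sigma+1)}.\tag{2}$$

**Theorem 5.1 (Minimax regret on tenure).** *Let $T\ge T_0$ and $2\le N\le T$. Then*

$$c\,(T^2\log N\log T)^{1/3}\le\mathcal R_{\rm ten}\le C\,(T^2\log N\log T)^{1/3},$$

*and rule (2) attains the upper bound.*

**Interpretation.** Suppose the lead between two trees swings by order $w$ every $w$ rounds. Ignoring a swing risks regret of order $w$. Following all of them costs about $\sqrt{w\log T}$ for each of $T/w$ certificates. The two costs balance at $w=(T^2\log T)^{1/3}$ (proof in Appendix E).

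## 6 Application to forest weighting

The record bound does not depend on deploying a single tree. Consider a weighter that obtains $w_{t+1}$ from $w_t\in\Delta_N$ through transfers $f_t(i,j)\ge0$, with $\sum_{j\ne i}f_t(i,j)\le w_{t,i}$. It chooses them from past losses and private randomness. Call it record-certified if, on every stream, with probability at least $1-\alpha$ every positive transfer has $D_{1,t}(i,j)>0$.

**Corollary 6.1 (Certified weights).** *Let $2\le N\le2^T$. For every record-certified weighter, there is a deterministic stream on which*

$$\mathbb E\Big[\Big(\sum_t\langle w_t,l_t\rangle-\min_iL_T(i)\Big)^+\Big]\ge\frac{cKT}{\log T}.$$

This is the linearized regret that Theorem 4.1 of Amoukou et al. [2026a] bounds by $\widetilde O(\sqrt{NT})$. For fixed $N$, any weighter with their guarantee must therefore sometimes move weight toward a tree whose record is no better (proof in Appendix A). We make no claim about the loss of the averaged prediction, which can be smaller than the linearized loss.

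## 7 Conclusion

Certifying every change by an average advantage raises the regret of a fixed pool to about $T^{2/3}$ on tenure and $T/\log T$ on the record. ORF avoids these limits because its weights are not tested, and our results show that neither certificate can replace that freedom. The lower bounds concern these two windows only. The exact dependence of $\mathcal R_{\rm rec}$ on the pool size, between $K$ and $K^2$, remains open.

## A Preliminaries

**Concentration.** Let $\widehat D_{s,t}$ be $D_{s,t}$ with observed losses in place of conditional means. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\alpha$,

$$\widehat D_{s,t}(i,j)-D_{s,t}(i,j)\le\sqrt{2\Lambda(t-s+1)}\qquad\text{for all }i,j\text{ and }s\le t.\tag{3}$$

**Betting certifies an average advantage.** Open a comparison at a predictable round $s$, and put $A_u=l_{u,i}-l_{u,j}$. Since $1+x\le e^x$, the process $e^{-\beta D_{s,t}}\prod_{u=s}^t(1+\beta A_u)$ is a nonnegative supermartingale for each $\beta\in[0,1]$. Its mixture over $\beta$ dominates ORF's wealth whenever $D_{s,t}\le0$. By Ville's inequality, the wealth reaches $1/\alpha'$ at such a time with probability at most $\alpha'$. Levels summing to $\alpha$ give the claim in Section 3.

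**Enlarging the pool.** A lower bound for $N'$ trees holds for every $N\ge N'$. Fill the pool with copies and identify each copy with its original. Regret is unchanged. A move between copies is a false promotion, so the induced rule makes no false promotion unless the given rule does.

*Proof of Corollary 6.1.* Draw $I_1\sim w_1$, and move from $i$ to $j$ after round $t$ with probability $f_t(i,j)/w_{t,i}$. This rule is record-certified. Take its stream from Theorem 4.2, with regret threshold $r$. Given the weighter's randomness, $I_t\sim w_t$, so the weighter's regret is the conditional mean of $R_T$.

Let $\mathcal V$ be the event that all transfers are true. On $\mathcal V$, (1) gives $R_T\ge0$. The expectation in the corollary is therefore at least $\mathbb E[R_T\mathbf 1_{\mathcal V}]\ge(1/5-1/20)r$. □

## B Two trees

*Proof of Theorem 4.1.* Put $r=T/(17\log(eT))$ and $H=\lfloor r\rfloor+1$. The range of $\alpha$ forces $T\ge20$, so $H\le T/4$. Suppose $\Pr(R_T>r)<1/5$ on every deterministic binary stream. Then the *good event*, that $R_T\le r$ and no promotion is false, always has probability at least $3/4$.

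Censor the rule as follows. At its first attempt to make a false promotion, or to raise the sum of its promotion gaps above $r$, cancel the promotion and keep the incumbent forever. The censored gaps sum to at most $r$ on every run. By (1), censoring changes nothing on the good event.

If tree $i$ trails by $H$ after round $t<T$, the censored rule satisfies

$$\Pr(I_{t+1}=i)\le1/4.\tag{4}$$

To see this, complete the stream with zero losses. A rule holding $i$ then pays $H>r$ in (1), at a promotion or at the end. This cannot happen on the good event.

Now take any prefix of length $t_0\le T-2H$ after which the trees are tied. Choose $i$ with $\Pr(I_{t_0+1}=i)\ge1/2$. Consider giving $i$ loss 1 and the other tree loss 0 for $H$ rounds. Let $q_x$ be the probability of a promotion after the $x$th of these rounds. By (4), $\sum_{x\le H}q_x\ge1/4$.

Put $C_x=\sum_{y\le x}yq_y$ and $\kappa=1/(4\log(eT))$. If $C_x<\kappa x$ for every $x\le H$, then

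$$\sum_{x\le H}q_x=\frac{C_H}H+\sum_{x<H}\frac{C_x}{x(x+1)}<\kappa\sum_{x\le H}\frac1x\le\frac14,$$

a contradiction. Hence $C_x\ge\kappa x$ for some $x\le H$.

Append these $x$ rounds to the prefix, followed by $x$ rounds with the losses exchanged. The trees are tied again, and the expected sum of gaps has grown by at least $\kappa/2$ per appended round. Start from the empty prefix and repeat until fewer than $2H\le T/2$ rounds remain. The expected sum of gaps is then at least $\kappa T/4>r$, which contradicts the censoring. □

## C Many trees

We prove Theorem 4.2. By Appendix A, assume $N=2^m$ with $m\le T$. Theorem 4.1 covers $m<10^6$, so let $m\ge10^6$. Put

$$a=\frac{\log m}{100\log T}\le\frac1{100},\qquad p=\frac1{2-a},$$

and choose the integer $J$ with $2^J\le aT/1000<2^{J+1}$. Then $J\ge3$. We construct a random deterministic stream, independent of the rule.

### C.1 The stream

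Each tree has an integer *depth* $g_t(i)\ge0$ at time $t$, meaning after round $t$. Depths start at 0 and change by at most 1 per round. Set $l_{t,i}=(1+g_t(i)-g_{t-1}(i))/2$. Some tree will always have depth 0, so

$$L_t(i)-\min_kL_t(k)=g_t(i)/2.$$

A promotion is therefore true exactly when it reduces the incumbent's depth.

**Signals.** For $n\ge0$ and $1\le j<J$, take independent coins $\omega_{0,n}\sim\mathrm{Bernoulli}(a)$ and $\xi_{j,n}\sim\mathrm{Bernoulli}(p)$. Signals with a negative second index are zero. Define

$$\omega_{j,n}=\xi_{j,n}\max\{\omega_{j-1,2n-2},\,\omega_{j-1,2n-1}\}.$$

We call the two signals in the maximum the *children* of $\omega_{j,n}$. They depend on disjoint sets of coins. Since $p(2a-a^2)=a$, induction gives $\Pr(\omega_{j,n}=1)\le a$. Regard coin $(j,n)$ as tossed at time $t=n2^j$, just after the rule has chosen $I_{t+1}$.

**Motion.** *Station* $j$ is at depth $2^j-1$, for $0\le j\le J$. Station 0 is the *surface*. Trees travel between stations at unit speed. At time $n2^j$, all trees at station $j$, for $1\le j<J$, act alike:

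- **(a)** If $\omega_{j,n}=1$, they descend to station $j+1$.
- **(b)** Otherwise, if $\omega_{j-1,2n}=1$, they stay.
- **(c)** Otherwise, they climb to station $j-1$.

At other times, trees at station $j$ wait. No tree leaves station $J$.

Suppose the surface holds $s$ trees at time $n$. If $\omega_{0,n}=1$ and $s\ge2$, a uniformly random *batch* of $\lceil s/2\rceil$ of them descends to station 1. If $s=1$, we call the surface *blocked*.

A tree has *grade* $j\ge1$ at time $t$ if it spent round $t$ descending to or waiting at station $j$. Otherwise its grade is 0. For a tree of grade $1\le j<J$, the next decision occurs at the first multiple $n2^j\ge t$. A child of $\omega_{j,n}$ then equals 1, so $\omega_{j,n}=\xi_{j,n}$ is a fresh coin. We call this decision a *trial*.

### C.2 Leaving a grade is expensive

**Lemma C.1 (Separation).** *Suppose that at time $t$, tree $u$ has grade $j\ge1$, tree $v$ has a different grade, and $g_t(v)<g_t(u)$. Then $g_t(u)-g_t(v)\ge2^{j-2}$.*

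*Proof.* For $j\le2$, use that depths are integers. Let $j\ge3$, and let $t_0$ be the largest multiple of $2^{j-1}$ strictly below $t$. At time $t_0$, every tree no deeper than station $j$ is at a station. Since then, $u$ has either been descending from station $j-1$ or waiting at station $j$.

In both cases, no tree has climbed out of station $j$ since $t_0$. Such a climb would have to start at $t_0$. Rule (b) excludes it in the first case. In the second, it is excluded because trees at station $j$ act alike. Hence $v$ was at a station of index at most $j-1$ at time $t_0$.

If $u$ is descending, every tree from station $j-1$ travels with it. So $v$ started at least $2^{j-2}$ above $u$. This distance cannot shrink, because $u$ descends at full speed.

If $u$ is waiting, then $v$ has not descended from station $j-1$, since its grade is not $j$. The distance is then at least $2^{j-1}$. □

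### C.3 The surface is rarely blocked

**Lemma C.2 (Supply of trees).** *The expected number of times $t<T$ at which the surface is blocked is at most $T/10$.*

*Proof.* The members of a batch travel together until they return to the surface. Let $B_1,\dots,B_k$ be the batches currently away, in order of departure, and put $n_i=N-|B_1|-\dots-|B_i|$. When $B_i$ left, the surface held at most $n_{i-1}$ trees. Thus $n_i\ge\lfloor n_{i-1}/2\rfloor$, and blocking requires $k\ge m$.

Whenever $\omega_{0,n}=1$, release a token that moves like a batch, even if the surface is blocked. We bound the expected time that one token is away, conditionally on its release.

*The signals read by a token.* Give $\omega_{j,n}$ the span $[(n-2)2^j,(n-1)2^j)$. The spans of its children are the two halves of its own, so signals with disjoint spans depend on disjoint coins.

After reading a 1, the token next reads that signal's parent, in a trial. After failing a trial at $\omega_{j,n}$, it reads

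$$\omega_{j-1,2n},\ \ \omega_{j-1,2n+1},\ \ \omega_{j-2,4n+2},\ \ \omega_{j-2,4n+3},\ \dots$$

until it finds a 1 or reaches the surface. Each span in this list lies immediately to the right of the preceding span read. Right endpoints therefore never decrease, and a signal read after a 0 is independent of all earlier readings.

Consequently, given the token's history, a trial at grade $j$ leads to grade $j+1$ with probability $p$. It leads to a next trial at any specified grade $k\le j$ with probability at most $2a$. The next trial, absorption or return follows within $2^{j+1}$ rounds.

*A supermartingale.* Let $\theta=1+8a$ and $f(j)=(2/\theta)^j$. Let $F_1=f(1),F_2,\dots$ be the values of $f$ at successive trials. Include a final term $f(J)$ if the token attains grade $J$, and continue with zeros after that or after a return. Since $a\le1/100$,

$$\mathbb E[F_{k+1}\mid\text{history}]\le\Big(\frac{2p}\theta+\frac{2a}{1-\theta/2}\Big)F_k\le(1-6a+5a)F_k.$$

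Hence $\mathbb E\sum_kF_k\le2/a$. By the maximal inequality, the token attains grade $J$ with probability at most $f(1)/f(J)\le2\theta^J2^{-J}$.

The first trial occurs within two rounds, and $2^{j+1}\le2\theta^Jf(j)$. The token's expected time away within the horizon is therefore at most

$$2+\frac{4\theta^J}a+\frac{2\theta^JT}{2^J}\le\frac{4005\,\theta^J}a.$$

On average $aT$ tokens are released, and $\theta^J\le e^{8a\log_2T}\le m^{1/8}$. Each blocked time requires $m$ tokens to be away. The expected number of blocked times is thus at most $4005\,Tm^{-7/8}\le T/10$. □

### C.4 Regret

For a tree of grade $j\ge1$ at time $t$, let $t'$ be the first multiple of $2^j$ with $t'\ge t$, and set

$$V_t=2^{j-2}-\frac a8(t'-t)\in\Big[\frac14,\ 2^{j-2}\Big].$$

Set $V_t=0$ for grade 0. Let $C_t$ be the total reduction in depth from promotions up to time $t$. Put $\Psi_t=C_t+V_t(I_{t+1})$, with $I_{T+1}=I_T$. Trees of equal grade have equal $V_t$, so by Lemma C.1 a true promotion never decreases this sum.

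Let $\tau$ be the first time $t<T$ at which the rule attempts a false promotion, or $C_t\ge2^{J-2}$, or $I_{t+1}$ has grade $J$. Set $\tau=T$ if there is none. A false promotion is ignored when evaluating $\Psi_\tau$. Then $\Psi_0=0$ and $\Psi_\tau\le2^{J+1}$.

For $t<\tau$, consider how the value $V$ of tree $I_{t+1}$ changes in round $t+1$.

- **Positive grade, no trial.** It increases by $a/8$.
- **Trial at grade $j$.** It starts at $2^{j-2}$. With probability $p$, it becomes at least $2^{j-1}(1-a/2)+a/8=2^{j-2}/p+a/8$. Its mean increase is at least $a/16$.
- **On an unblocked surface.** The tree joins a batch with probability at least $a/2$, so the mean increase is at least $a/8$.
- **On a blocked surface.** It stays at zero.
- **Grade 0, below the surface.** Either the tree climbs and the value stays at zero, or the value increases by at least $1/4$.

Thus the mean increase is at least $a/16$ times the probability that the incumbent does not climb and the surface is not blocked.

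Before $\tau$, promotions only reduce depth, so the incumbent climbs in no more rounds than it descends. At most $\tau/2$ of the first $\tau$ rounds are therefore climbs. Summing and using Lemma C.2,

$$2^{J+1}\ge\mathbb E\Psi_\tau\ge\frac a{16}\Big(\frac{\mathbb E\tau}2-\frac T{10}\Big).$$

Since $2^J\le aT/1000$, we obtain $\mathbb E\tau\le0.27\,T$. With probability at least $0.73-\alpha>1/5$, therefore, $\tau<T$ and no promotion is ever false.

On this event, either $C_\tau\ge2^{J-2}$ or the rule holds a tree of grade $J$. That grade is permanent and implies depth at least $2^{J-1}$. Leaving it costs depth at least $2^{J-2}$, by Lemma C.1. In every case, (1) gives

$$R_T\ge2^{J-3}\ge\frac{aT}{16000}\ge\frac{cKT}{\log T}.$$

Some realization of the stream achieves the same probability bound. This proves Theorem 4.2. □

## D The record upper bound

*Proof of Theorem 4.3.* Every promotion has $\widehat D_{1,t}>\rho$, so it is true under (3). For $T\ge T_0$, we have $\Gamma\ge T^{1/5}$. If $b<3$, then $\log T=O(K)$ and the trivial bound $R_T\le T$ suffices.

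Assume $b\ge3$ and condition on the stream. Then $h_k\ge3h_{k-1}$, so

$$\sum_{k'<k}h_{k'}\le h_k/2,\qquad \max_iZ_i\le T\Gamma^{-1/3}.$$

The guide is almost surely unique. Let $S$ be the number of times it changes.

*Step 1: reduction to the guide.* The rule holds the guide initially and after each promotion, so it promotes at most $S$ times. It always maintains $L_t(I_{t+1})-L_t(G_t)\le\rho$. The gap at a promotion after round $t$ is therefore at most

$$\rho+1+L_t(G_{t-1})-L_t(G_t)\le\rho+2+Z_{G_{t-1}}-Z_{G_t},$$

where we used the optimality of $G_{t-1}$ at time $t-1$. The final gap is at most $\rho+1+\max_iZ_i$. By (1),

$$R_T^+\le(\rho+2)(S+1)+\max_iZ_i+\sum_{t=1}^{T-1}|Z_{G_t}-Z_{G_{t-1}}|.\tag{5}$$

*Step 2: few trees can be the guide.* Write $Z_i'=\sum_{k\ge1}h_kd_{k,i}$. Call $i$ a *contender* at time $t$ if $L_t(i)-Z_i'$ is within $h_*b$ of its minimum over trees. Let $M_t$ count the contenders. The guide is always a contender, and contender status does not depend on $h_0$ or on any $d_{0,i}$.

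Increasing $Y_i$ by one raises $Z_i'$ by at least $h_1/2>h_*b$. It therefore turns a contender into the unique minimizer. Below the cap $2^K-1$, we have $\Pr(Y_i=y)\le2\Pr(Y_i=y+1)$. Conditioning on the other variables gives

$$\Pr(i\text{ is a contender},\ Y_i<2^K-1)\le2\Pr(i\text{ is the unique minimizer}).$$

The expected number of trees at the cap is $N2^{1-2^K}\le1$. Summing over $i$ yields $\mathbb EM_t\le3$.

*Step 3: the guide rarely changes.* If $G_{t-1}=i\ne G_t$, then $i$ was a contender at time $t-1$, with a margin in $[0,1]$ over its closest rival. Given everything except $d_{0,i}$, this margin condition has probability at most $1/h_*$. Hence $\mathbb ES\le3T/h_*$.

*Step 4: each digit is cheap.* Fix all variables except $h=h_k$, and put $\Phi_t(h)=\max_i[Z_i-L_t(i)]$. This function is convex and piecewise linear, with slope $d_{k,G_t}$ almost everywhere. Let $\nu_t$ be its number of pieces on the range of $h_k$. Then $\nu_t\le2$ for $k\ge1$, and $\nu_t\le M_t$ for $k=0$.

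The difference $\Phi_{t-1}-\Phi_t$ takes values in $[0,1]$ and has at most $\nu_{t-1}+\nu_t$ linear pieces. Its total variation is at most that number. The density of $h_k$ cancels the factor $h_k$, giving

$$\mathbb E_{h_k}\big[h_k\,|d_{k,G_t}-d_{k,G_{t-1}}|\big]=\frac1{\log b}\int|\Phi_t'-\Phi_{t-1}'|\,dh\le\frac{\nu_{t-1}+\nu_t}{\log b}.$$

Summing over $k$ gives $\mathbb E|Z_{G_t}-Z_{G_{t-1}}|\le(4K+6)/\log b$. Substitution in (5) yields

$$\mathbb ER_T^+\le\frac{(4K+6)(6K+6)\,T}{\log\Gamma}+13\,T\Gamma^{-1/3}\le\frac{CK^2T}{\log T}.$$

The lower bound on $\mathcal R_{\rm rec}$ follows from Theorem 4.2. □

## E Promotion on tenure

This appendix proves Theorem 5.1.

### E.1 Upper bound

The incumbent minimized $\widetilde L_{\sigma-1}$. The left side of (2) is therefore at most $\widehat D_{\sigma,t}(I_t,G_t)$, and all promotions are true under (3).

At the end of a tenure $[\sigma,t]$, the incumbent's perturbed gap is at most $1+\sqrt{2\Lambda(t-\sigma+1)}$. Its loss during the tenure equals this gap plus $\min\widetilde L_t-\min\widetilde L_{\sigma-1}$. There are at most $S+1$ tenures, where $S$ counts changes of the guide. Telescoping and Cauchy–Schwarz give

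$$R_T^+\le\max_iZ_i+(S+1)+\sqrt{2\Lambda T(S+1)}.$$

Condition on the stream and on all perturbations except $Z_i$. Then $G_{t-1}=i$ exactly when $Z_i$ exceeds some threshold, and exceeding it by more than 1 ensures $G_t=i$. Memorylessness gives $\mathbb ES\le\eta T$. Also, $\mathbb E\max_iZ_i\le\log(eN)/\eta$. Jensen's inequality, the choice of $\eta$, and $\Lambda\le5\log T$ prove the upper bound.

### E.2 The hard streams

Assume $N=2^n$, so that $1\le n\le\log_2T$. Put

$$w=2\big\lceil(T/n)^{2/3}(\log T)^{1/3}\big\rceil,\quad M=2\Big\lfloor\frac T{4nw}\Big\rfloor,\quad Q=nM,\quad \delta=\sqrt{\frac{w\log T}{200}}.$$

For large $T$, these satisfy

$$2Qw\le T,\qquad Q\ge T^{1/4},\qquad 2\delta M\le w,\qquad \delta/w\le1/8.$$

Both $nw$ and $\delta Q$ are of order $(T^2n\log T)^{1/3}$. All $o(1)$ terms below are uniform in $n$ and in the rule.

The stream has $n$ phases, and all trees start *live*. In each phase, split the live trees into two equal teams, 0 and 1. Every round draws an independent bit $y_t$. Team 0 loses $y_t$, team 1 loses $1-y_t$, and dead trees lose 1.

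A phase consists of *excursions* $k=1,2,\dots$, where excursion $k$ favors team $k\bmod2$. The favored team has mean loss $1/4$ for $w$ rounds, reaching an expected lead of $w/2$ at the *apex*. It then has mean loss $3/4$ for $w$ rounds, which restores the tie. The excursion's *window* is the last $w/2$ rounds up to the apex.

Phase $p$ stops at the apex of excursion $k_p$, and the team it does not favor dies. The indices $k_p$ are independent and uniform on $\{1,\dots,M\}$. After phase $n$, the survivor $v^*$ loses 0 and all other trees lose 1. Each value of $(k_p)$ defines a stream with deterministic means.

We use two kinds of excursion.

- An excursion is *missed* if the incumbent is outside its favored team in some round of its window.
- An excursion that favors the dying team is *hasty* if one tree of that team serves throughout the window, and this tenure ends within the phase by a promotion to the other team with $D_{\sigma,t}\le\delta$.

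### E.3 Few excursions are hasty

**Lemma E.1.** *For fixed $(k_p)$, a tenure-certified rule has at most $(\alpha+o(1))Q$ hasty excursions in expectation.*

*Proof.* Let $P$ be the law of this stream together with the rule's randomness. We always define hastiness using the means under $P$, so it is a function of the rule's actions.

To *tilt* a window that favors the dying team, lower that team's mean loss by $\delta/w$ in each of its rounds. This lowers $D_{\sigma,t}$ by $\delta$ for a hasty tenure containing the window. Tilting other such windows cannot raise it. An excursion that is both hasty and tilted therefore produces a false promotion.

Let $\ell$ be the likelihood ratio for tilting one window. For Bernoulli laws, $\chi^2(q'\Vert q)=(q-q')^2/(q(1-q))$. Multiplying over the window's $w/2$ rounds gives

$$\max\{\mathbb E_P\ell^2,\ \mathbb E_P\ell^{-1}\}\le e^{5\delta^2/w}\le Q^{1/10}.$$

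Let $\widetilde P$ be the mixture that tilts each eligible window independently with probability $\epsilon=Q^{-2/3}$. Its density relative to $P$ is the product of the factors $1-\epsilon+\epsilon\ell$. The second moment of this density is at most $\exp(Q\epsilon^2Q^{1/10})=1+o(1)$. Hence the total variation distance between $P$ and $\widetilde P$ is $o(1)$.

Under $\widetilde P$, given the data and the rule's randomness, the windows are tilted independently. A window with $\ell\ge Q^{-1/5}$ is tilted with posterior probability

$$\frac{\epsilon\ell}{1-\epsilon+\epsilon\ell}\ge Q^{-13/15}.$$

Let $X$ count hasty excursions with $\ell\ge Q^{-1/5}$. Every component of the mixture is a stream, so the rule errs under $\widetilde P$ with probability at most $\alpha$. Thus

$$\alpha\ge\widetilde P(X\ge Q^{14/15})\,\big(1-e^{-Q^{1/15}}\big).$$

It follows that $\mathbb E_PX\le Q^{14/15}+(\alpha+o(1))Q$. By Markov's inequality, the expected number of windows with $\ell<Q^{-1/5}$ is at most $Q^{9/10}$. □

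### E.4 Regret

Let $\mathcal V$ be the event that no promotion is false, and work on $\mathcal V$.

*A live incumbent can be replaced only from the other team.* Its teammates have identical past means. A dead tree was its teammate until the phase in which that tree died. That phase ended with the survivors' lead at its maximum, and the dead tree has lost 1 in every round since. So no interval ending at the current round gives the dead tree a positive advantage.

*Regret within a phase.* For team $z$, let $\varrho_z(t)$ be the incumbent's mean loss minus team $z$'s, summed over the phase up to round $t$. Rounds served by team $z$ contribute zero, and rounds served by dead trees contribute a nonnegative amount. Each completed tenure of team $1-z$ contributes its value $D_{\sigma,t}>0$, because the two teams agree on all earlier phases. Therefore

$$I_t\notin\text{team }1-z\quad\Longrightarrow\quad\varrho_z(t)\ge\sum_{\substack{\text{completed tenures}\\ \text{of team }1-z}}D\ \ge\ 0.\tag{6}$$

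Let $z$ be the surviving team of phase $p$, and let $r_p$ be the final value of $\varrho_z$.

Suppose the last excursion is missed at round $t$. By (6) with the teams exchanged, $\varrho_{1-z}(t)\ge0$. Team $z$ leads by at least $w/4$ at that time and has the smallest mean loss until the apex. Hence $r_p\ge w/4$.

Suppose instead that the last excursion is not missed, so that (6) applies at the apex. There are $\lfloor k_p/2\rfloor$ disjoint pairs of excursions $(k,k+1)$ in which $k$ favors the dying team. If neither member is missed, one tenure covers window $k$ and ends before window $k+1$. It contributes more than $\delta$ to (6) unless $k$ is hasty.

Since $w/4\ge\delta M/2$, both cases give $r_p\ge0$ and

$$r_p\ge\delta\big(\lfloor k_p/2\rfloor-\#\{\text{missed in phase }p\}-\#\{\text{hasty in phase }p\}\big).\tag{7}$$

*Averaging.* We now drop the restriction to $\mathcal V$ and average over $(k_p)$. Let $\gamma n$ be the expected number of phases whose last excursion is missed.

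Given $k_p\ge k$, the data up to apex $k$ are independent of whether $k_p=k$, and this event has conditional probability at least $1/M$. The expected total number of missed excursions is therefore at most $\gamma nM=\gamma Q$. Also, $\mathbb E\lfloor k_p/2\rfloor=M/4$, because $M$ is even.

Put $\bar R=\sum_t(\mu_{t,I_t}-\mu_{t,v^*})\ge\sum_pr_p$. Using $\Pr(\mathcal V)\ge1-\alpha$, the bound for a missed last excursion, (7), and Lemma E.1, we obtain

$$\mathbb E\bar R^+\ge\max\Big\{\frac{nw}4(\gamma-\alpha),\ \ \delta Q\Big(\frac14-\frac\alpha2-\gamma-\alpha-o(1)\Big)\Big\}.$$

If $\gamma\ge1/10$, the first term is at least $nw/80$. Otherwise, the second is at least $(3/40-o(1))\delta Q$.

Finally, for fixed $(k_p)$, the realized regret against $v^*$ differs from $\bar R$ by a martingale of variance at most $T$. Hence

$$\mathbb ER_T^+\ge\mathbb E\bar R^+-\sqrt T\ge c\,(T^2\log N\log T)^{1/3}.$$

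Some fixed $(k_p)$ attains this average. This completes the proof of Theorem 5.1. □
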